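# Approximation of Anisotropic Gaussians with Uniform Mixtures of Isotropic Gaussians

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of variational inference (VI) is limited by the smallest reverse Kullback-Leibler (KL) divergence that its family can reach. For uniform mixtures of $N$ isotropic Gaussians, each with its own variance, this error is known to be $O(\log N/N)$ when the target is a suitable continuous mixture. We study how far this rate can be improved for a Gaussian target whose covariance has condition number $\kappa>1$, and more generally for a mixture of its translates with bounded means. For each such target and all large $N$, the error lies between $N^{-1-C/\sqrt{\kappa^2-1}}$ and $N^{-1-c/\sqrt{\kappa^2-1}}$, where $c,C>0$ are absolute constants. Hence the exponent $1$ is exceeded for every one of these targets, but no larger exponent holds for all of them, even in dimension two. As $\kappa\to1$, the exponent has order $(\kappa-1)^{-1/2}$, whereas it is $O(\log\frac1{\kappa-1})$ if the components share one optimized variance.

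## 1 Introduction

A Bayesian posterior $\pi$ on $\mathbb R^d$ is rarely available in a form that is easy to sample or integrate. Variational inference replaces it with a member of a tractable family $\mathcal C$. Whatever optimizer is used, the resulting loss is at least
$$\inf_{\rho\in\mathcal C}\mathrm{KL}(\rho|\pi).$$
This approximation error measures what is lost when the family is simplified to save memory and time.

Gaussian mixtures admit several such simplifications. Huix et al. (2024) fix uniform weights and a common isotropic covariance, so that only the means are optimized. Petit-Talamon, Lambert and Korba (2025) let each component have its own variance, for a total of $N(d+1)$ parameters. Both papers bound the error by $O(\log N/N)$. The second reports that individual variances work better in experiments than a shared one, and asks how the approximation error of isotropic mixtures compares with that of full-covariance mixtures. An upper bound common to all three families cannot distinguish them.

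An anisotropic Gaussian is the simplest target on which to make this comparison. One full-covariance component represents it exactly. Isotropic components with free weights approximate it faster than any power of $N$ (see Section 6). We show that with isotropic components and uniform weights together, the rate is polynomial.

Our main contribution is to determine the excess of its exponent over $1$, up to absolute constants, for every condition number $\kappa>1$ and every dimension $d\ge2$. This excess has order $1/\kappa$ for ill-conditioned targets and order $(\kappa-1)^{-1/2}$ for nearly isotropic ones. A shared variance gives an exponent that is only logarithmic in the second regime. The results extend to multimodal targets with bounded means and a common covariance. They concern the best mixture as $N\to\infty$, with the target fixed.

Section 2 sets up the problem and Section 3 states the main theorem. Sections 4 and 5 present the lower and upper bounds on the error, and Section 6 compares them with earlier work. All proofs are in the appendices.

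**Notation.** We write $\gamma=\mathcal N(0,\mathrm I_d)$, $\star$ for convolution, $B_r$ for the closed centered ball of radius $r$, and $L=\log N$. Distributions are identified with their densities. We use the standard inequalities
$$\int(\sqrt\rho-\sqrt\pi)^2\le\mathrm{KL}(\rho|\pi)\le\int\frac{(\rho-\pi)^2}{\pi}.\tag{1}$$

## 2 Preliminaries (approximation error)

### 2.1 Mixtures of Isotropic Gaussians (MIG)

The variational family and its error are
$$\mathcal C^N=\Big\{\frac1N\sum_{j=1}^N\mathcal N(m_j,\epsilon_j\mathrm I_d):\ m_j\in\mathbb R^d,\ \epsilon_j>0\Big\},\qquad D_N(\pi)=\inf_{\rho\in\mathcal C^N}\mathrm{KL}(\rho|\pi).$$
No bound is imposed on the means or the variances. We measure the decay of the error by
$$\underline\alpha(\pi)=\liminf_{N\to\infty}\frac{-\log D_N(\pi)}{\log N},\qquad \overline\alpha(\pi)=\limsup_{N\to\infty}\frac{-\log D_N(\pi)}{\log N}.$$
We define $\overline\alpha_{\rm s}(\pi)$ in the same way under the constraint $\epsilon_1=\dots=\epsilon_N$. This shared variance is optimized for each $N$.

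Suppose that $\pi=\int k_\epsilon^m\,dp^\star(m,\epsilon)$, where $k^m_\epsilon=\mathcal N(m,\epsilon\mathrm I_d)$. Petit-Talamon et al. (2025, Appendix D) prove that
$$D_N(\pi)\le C_\pi^2\,\frac{\log N+1}{N},\qquad C_\pi^2=\iint\frac{k^m_\epsilon(x)^2}{\pi(x)}\,dx\,dp^\star(m,\epsilon).\tag{2}$$
Thus $\underline\alpha(\pi)\ge1$ whenever $C_\pi<\infty$.

### 2.2 Anisotropic targets

**Assumption 2.1.** The dimension is $d\ge2$ and $\pi=\nu\star\mathcal N(0,\Sigma)$, where $\nu$ is a compactly supported probability measure and $\Sigma\succ0$ has condition number $\kappa=\lambda_{\max}/\lambda_{\min}>1$.

This covers anisotropic Gaussians and finite mixtures with a common anisotropic covariance. Every such target has a representation with $C_\pi<\infty$ (see Appendix B.3), so (2) applies to it.

## 3 The approximation exponent of MIG

**Theorem 3.1.** *Under Assumption 2.1,*
$$\max\Big\{1+\frac1{2\kappa-1},\ \frac1{50\sqrt{\kappa-1}}-2\Big\}\le\underline\alpha(\pi)\le\overline\alpha(\pi)\le\min\Big\{1+\frac1{\kappa-1},\ 4+51\sqrt{\frac\kappa{\kappa-1}}\Big\}.$$
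*In particular, there are absolute constants $c,C>0$ such that, for all $N\ge N_0(\pi)$,*
$$\boxed{\,N^{-1-C/\sqrt{\kappa^2-1}}\ \le\ D_N(\pi)\ \le\ N^{-1-c/\sqrt{\kappa^2-1}}.\,}$$

Appendix C derives the theorem from the results of the next two sections. The dimension and the measure $\nu$ affect only the threshold $N_0$.

The theorem shows that the power of $N$ in (2) cannot be improved under its hypotheses. Given $\delta>0$, take $\pi=\mathcal N(0,\mathrm{diag}(\kappa,1))$ with $\kappa>1+1/\delta$. Then $C_\pi<\infty$, while $N^{1+\delta}D_N(\pi)\to\infty$.

The next result shows that the growth of order $(\kappa-1)^{-1/2}$ requires individual variances.

**Proposition 3.2.** *Under Assumption 2.1, $\ \overline\alpha_{\rm s}(\pi)\le68+52\log_2\frac{\kappa+1}{\kappa-1}$.*

The proof is in Appendix A.3. It follows that $\underline\alpha(\pi)-\overline\alpha_{\rm s}(\pi)\to\infty$ as $\kappa\to1$. For targets close enough to isotropic, one extra scalar per component therefore reduces the error by an arbitrarily large power of $N$.

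## 4 Lower bounds for VI on MIG

### 4.1 Rigidity of the largest variance

In one dimension, a very accurate uniform mixture must nearly reproduce the largest variance of its target.

**Theorem 4.1.** *Let $\pi=\int\mathcal N(m,v)\,dp(m,v)$ on $\mathbb R$, where $p$ is a probability measure on $[-K,K]\times(0,1]$ with $p(v=1)>0$. Let $\alpha>4$. Suppose that $\rho_N\in\mathcal C^N$ satisfies $\mathrm{KL}(\rho_N|\pi)\le N^{-\alpha}$ along a sequence $N\to\infty$. Then its variances satisfy*
$$1-\frac{2048}{(\alpha-4)^2}-o(1)\le\max_j\epsilon_j\le1+\frac{512}{(\alpha-4)^2}+o(1).$$

The proof, in Appendix A.1, compares Laplace transforms. The KL bound directly makes them agree up to arguments of order $\sqrt{\alpha L}$. Since each weight is $1/N$, a bound on the mixture gives a bound on each component, and this bound extends to a complex sector. The maximum principle then carries the agreement to arguments of order $\alpha\sqrt L$.

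An isotropic component has the same variance in every direction. Applying Theorem 4.1 to two marginals thus gives an obstruction, which also covers mixtures with different covariances (see Appendix A.2).

**Corollary 4.2.** *Let $\pi=\sum_{i=1}^kw_i\,\nu_i\star\mathcal N(0,\Sigma_i)$, with $w_i>0$, $\Sigma_i\succ0$ and compactly supported probability measures $\nu_i$. For unit vectors $e$, let $v(e)=\max_ie^\top\Sigma_ie$. If $\kappa:=\max v/\min v>1$, then $\overline\alpha(\pi)\le4+51\sqrt{\kappa/(\kappa-1)}$.*

### 4.2 Ill-conditioned targets

For large $\kappa$, a local argument in the tail is more precise.

**Theorem 4.3.** *Let $d\ge2$ and $\pi\propto e^{-V}$, where $V(x)=\frac12x^\top\Sigma^{-1}x+o(\|x\|^2)$ as $\|x\|\to\infty$, and $\Sigma\succ0$ has condition number $\kappa>1$. Then $\overline\alpha(\pi)\le\kappa/(\kappa-1)$.*

The proof is in Appendix A.4. Far along the long axis, some component must be as narrow as the short axis. Beyond a certain distance, its weight $1/N$ puts too much mass in the tail. The theorem applies, for instance, to Bayesian logistic regression with an anisotropic Gaussian prior, since the log-likelihood grows at most linearly.

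## 5 Upper bounds for VI on MIG

### 5.1 Nearly isotropic targets

Our main construction only needs the means of the target to be sub-Gaussian.

**Theorem 5.1.** *Let $d\ge1$ and $\pi=\mu\star\mathcal N(0,\epsilon_0\mathrm I_d)$, where $\int e^{\|m\|^2/(2\sigma^2)}d\mu(m)<\infty$ for some $0<\sigma\le\sqrt{\epsilon_0}/100$. Then*
$$\underline\alpha(\pi)\ge\frac{\sqrt{\epsilon_0}}{50\,\sigma}-2.$$
*This rate is achieved by mixtures whose variances are all at most $\epsilon_0-\sigma^2$.*

The proof is in Appendix B.2. Stopping a Brownian motion represents $\pi$ as a mixture, in which the position is the mean and the remaining time is the variance. We stop it on a paraboloid, before it reaches places too rare to receive a weight $1/N$. Markov's inequality for polynomial coefficients controls the paths that start outside the paraboloid. This lets $N$ components match all moments up to a degree of order $L\sqrt{\epsilon_0}/\sigma$.

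**Remark 5.2.** Taking $d=1$, $\mu=\delta_0$ and $\epsilon_0=1$ shows that the order $\alpha^{-2}$ in the left inequality of Theorem 4.1 is optimal. Conversely, take $d\ge2$ and $\mu=\mathcal N(0,\frac12\sigma^2e_1e_1^\top)$. Corollary 4.2 then shows that the order $\sqrt{\epsilon_0}/\sigma$ in Theorem 5.1 is optimal.

### 5.2 Arbitrary condition number

For $\kappa$ bounded away from $1$, truncation and moment matching with a shared variance already give the right order.

**Proposition 5.3.** *Under Assumption 2.1, $\underline\alpha(\pi)\ge2\kappa/(2\kappa-1)$.*

The proof, in Appendix B.3, combines standard techniques. We do not claim that this exponent is optimal for a shared variance.

## 6 Related Work

The closest results are (2) and its fixed-variance version (Huix et al., 2024, Theorem 7). Both adapt the greedy argument of Li and Barron (1999), and neither comes with a lower bound.

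With free weights, Wu and Verdú (2010) use Gauss quadrature to approximate a Gaussian on the line at an exponential rate. Taking products gives an error $\exp(-\Omega(N^{1/(d-1)}))$ for $\mathcal N(0,\Sigma)$. Ma, Wu and Yang (2024) obtain matching upper and lower bounds on the number of components for sub-Gaussian location mixtures on the line, again with free weights and a fixed variance. Our passage from moments to divergences follows these works and Wu and Yang (2020). Polyanskiy and Wu (2014) compare tails to separate a Gaussian from location mixtures with bounded means. Theorem 4.3 also compares tails, but must first exclude wide components, for which it uses a second direction.

Kane (2015, Theorem 4) gives a general existence theorem for equal-weight quadrature. Lemma B.1 is a variant of it, and we borrow his idea of topological rounding. Diakonikolas et al. (2025) show, using Kane's theorem for the construction, that the number of Gaussian moments that $N$ equally weighted points can match is $\Theta(\log N)$. This already points to polynomial rates for a fixed variance. Our results quantify the effect of letting the variances vary.

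Two further ingredients are classical. Representing a law by stopped Brownian motion is the idea behind Skorokhod embeddings (see Root, 1969). Bounding a Laplace transform off the real axis through positivity is central to the theory around Cramér's decomposition theorem (Linnik and Ostrovskii, 1977).

## 7 Conclusion

For anisotropic Gaussians and their mixtures with bounded means and common covariance, the approximation exponent of uniform isotropic mixtures is $1+\Theta((\kappa^2-1)^{-1/2})$. Individual variances change its order when the target is nearly isotropic. For ill-conditioned targets they improve its excess over $1$ by at most a constant factor.

The exact exponent remains open, as does the equality $\underline\alpha=\overline\alpha$. Our bounds on the excess differ by a factor tending to $2$ as $\kappa\to\infty$. The constants as $\kappa\to1$ are much further apart, so the separation from a shared variance is proved only for $\kappa$ very close to $1$. We also do not know whether gradient-based algorithms reach these rates.

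## References

- I. Diakonikolas, D. M. Kane, S. Karmalkar, J. C. H. Lee and T. Pittas. On learning parallel pancakes with mostly uniform weights. arXiv:2504.15251, 2025.
- T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.
- D. M. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.*, 2015.
- J. Li and A. Barron. Mixture density estimation. *NeurIPS*, 1999.
- Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.
- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- I. P. Natanson. *Constructive Function Theory*, Vol. I. Ungar, 1964.
- M. Petit-Talamon, M. Lambert and A. Korba. Variational inference with mixtures of isotropic Gaussians. *NeurIPS*, 2025. arXiv:2506.13613.
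- Y. Polyanskiy and Y. Wu. Peak-to-average power ratio of good codes for Gaussian channel. *IEEE Trans. Inf. Theory*, 2014.
- D. H. Root. The existence of certain stopping times on Brownian motion. *Ann. Math. Statist.*, 1969.
- Y. Wu and S. Verdú. The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*, 2010.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proofs of the lower bounds

In Appendices A and B, constants and $o(\cdot)$ terms may depend on the target and on parameters fixed before $N\to\infty$. We use that $D_N$ is unchanged by translations, rotations and dilations of the target.

### A.1 Proof of Theorem 4.1

Write $\rho=\rho_N$, $t_j=1-\epsilon_j$ and $w=p(v=1)$. Define the entire functions
$$G_\rho(z)=e^{-z^2/2}\!\int e^{zx}d\rho(x)=\frac1N\sum_je^{m_jz-t_jz^2/2},\qquad G_\pi(z)=\int e^{mz-(1-v)z^2/2}dp,$$
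and let $F=G_\rho-G_\pi$. We have $|G_\pi(z)|\le e^{K|z|}$ when $\operatorname{Re}z^2\ge0$, and $G_\pi(a)\ge we^{-K|a|}$ for real $a$.

Let $A$ be the largest number in $[0,L^{3/4}]$ such that $|F|\le G_\pi/2$ on $[-A,A]$. It is positive because $F(0)=0$. Set
$$\xi=KL^{3/4}+\log(2/w)=o(L),\qquad\ell=L+2\xi,\qquad Q_j(a)=|m_j|a-t_ja^2/2.$$

**Step 1: bounds on the components.** For $0\le a\le A$ we have $e^{Q_j(a)}\le N\max\{G_\rho(a),G_\rho(-a)\}$, and therefore
$$Q_j(a)\le L+\xi\le\ell.\tag{3}$$
In particular $t_j\ge-2\ell/A^2$ for all $j$. Since $G_\rho(A)\ge e^{-\xi}$, some $j$ satisfies $Q_j(A)\ge-\xi$. For this $j$,
$$t_jA^2/4=2Q_j(A/2)-Q_j(A)\le2L+3\xi\le2\ell.$$
Hence
$$1-8\ell/A^2\le\max_j\epsilon_j\le1+2\ell/A^2.\tag{4}$$
It remains to show that $\ell/A^2\le256/(\alpha-4)^2+o(1)$. This is clear if $A=L^{3/4}$. Otherwise $|F|=G_\pi/2$ at $A$ or at $-A$. After a reflection, we may assume that
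$$|F(A)|\ge e^{-\xi}.\tag{5}$$
Finally, $Q_j(2a)\le4Q_j(a)$ for $a\ge0$, so (3) gives
$$Q_j(a)\le4\ell\qquad(0\le a\le2A).\tag{6}$$

**Step 2: $F$ is small on a disc.** Let $z=a+ib$ with $|z|\le A$. By Cauchy-Schwarz and (1),
$$\Big|\int e^{zx}(\rho-\pi)\Big|^2\le N^{-\alpha}\cdot2\int e^{2ax}(\rho+\pi)=2N^{-\alpha}e^{2a^2}\big(G_\rho(2a)+G_\pi(2a)\big).$$
Here $G_\rho(2a)\le e^{4\ell}$ by (6), and $G_\pi(2a)\le e^{2\xi}\le e^{4\ell}$. Therefore
$$|F(z)|\le e^{(|z|^2-B)/2},\qquad B:=\alpha L-4\ell-\log4=(\alpha-4+o(1))L.$$
Taking $z=A$ and using (5) gives $A^2\ge B-2\xi>B/2$ for large $N$. Define $S>2$ by $S^2=8A^2/B$. Then
$$|F(z)|\le e^{-B/4}\qquad\text{for }|z|\le2A/S=\sqrt{B/2}.\tag{7}$$

**Step 3: a bound in a sector.** Let $s=x+iy$ with $|y|\le x$, and put $z=2A/(1+s)=a+ib$. Then $0<a\le|z|\le2A$, and
$$\tau:=1-\frac{b^2}{a^2}=1-\frac{y^2}{(1+x)^2}\in\Big[\frac1{1+x},1\Big].$$
By (6),
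$$\operatorname{Re}(m_jz-t_jz^2/2)\le|m_j|a-t_j\tau a^2/2=\frac{Q_j(\tau a)}{\tau}\le4\ell(1+x).$$
Also $\operatorname{Re}z^2\ge0$, so $|G_\pi(z)|\le e^{2\xi}$. It follows that
$$\big|F\big(2A/(1+s)\big)\big|\le2e^{4\ell(1+\operatorname{Re}s)}.\tag{8}$$

**Step 4: the maximum principle.** On the truncated sector $\{|\operatorname{Im}s|\le\operatorname{Re}s,\ |s|\le S\}$, consider the holomorphic function
$$H(s)=\frac12F\Big(\frac{2A}{1+s}\Big)\exp\Big(-4\ell(1+s)+\frac{Bs^2}{4S^2}\Big).$$
On the two straight sides $\operatorname{Re}s^2=0$, so $|H|\le1$ by (8). On the arc $|1+s|\ge S$, so $|H|\le1$ by (7). Thus $|H(1)|\le1$. With (5), this gives
$$\frac{B^2}{32A^2}=\frac B{4S^2}\le8\ell+\xi+\log2=(8+o(1))L.$$
Hence $\ell/A^2\le256/(\alpha-4)^2+o(1)$, and (4) concludes the proof. ∎

### A.2 Proof of Corollary 4.2

Let $4<\alpha<\overline\alpha(\pi)$, and choose $\rho_N\in\mathcal C^N$ with $\mathrm{KL}(\rho_N|\pi)\le N^{-\alpha}$ along a sequence. The map $x\mapsto e^\top x/\sqrt{v(e)}$ does not increase KL. It sends $\pi$ to a target covered by Theorem 4.1, and $\rho_N$ to a uniform mixture with variances $\epsilon_j/v(e)$.

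Apply the theorem at a maximizer and at a minimizer of $v$. With $\theta=(\alpha-4)^{-2}$, we obtain $\kappa(1-2048\theta)\le1+512\theta$. Thus $\kappa-1\le2560\kappa\theta$. The claim follows because $2560<51^2$. ∎

### A.3 Proof of Proposition 3.2

Let $68<\alpha<\overline\alpha_{\rm s}(\pi)$ and $\zeta=(\kappa-1)/(\kappa+1)$. Take mixtures with a shared variance $\epsilon$ and error at most $N^{-\alpha}$ along a sequence. One of $|1-\epsilon/\lambda_{\min}|$ and $|1-\epsilon/\lambda_{\max}|$ is at least $\zeta$, and along a subsequence it is always the same one. Project on the corresponding eigenvector as in A.2, and use the notation of A.1. Now all the $t_j$ equal one number $t$ with $|t|\ge\zeta$, and $|G_\pi(z)|\le e^{K|z|}$ on all of $\mathbb C$.

By (4), $|t|A^2\le8\ell$. For large $N$ this gives $A<L^{3/4}$, so (5) and (7) hold. Since $\alpha>68$, it also gives $S^2\le64\ell/(\zeta B)\le1/\zeta$.

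By (3), $|m_j|A\le5\ell$, and hence $|F|\le2e^{26\ell}$ on the disc $|z|\le2A$. Hadamard's three-circles theorem with radii $2A/S<A<2A$ yields
$$-\xi\le\log|F(A)|\le-\frac B{4\log_2S}+26\ell+\log2.$$
Therefore $\alpha-4\le52\log_2(1/\zeta)$, which implies the claim. ∎

### A.4 Proof of Theorem 4.3

Normalize so that $\lambda_{\min}=1$, $\Sigma e_1=\kappa e_1$ and $\Sigma e_2=e_2$. Let $0<\alpha<\overline\alpha(\pi)$, and take $\rho=\frac1N\sum_jk_j\in\mathcal C^N$ with error at most $N^{-\alpha}$ along a sequence. Fix $0<\delta<y$ with $y^2/\kappa+\delta^2<\alpha$. Set
$$r=\sqrt{2L},\qquad U=rye_1+B_1,\qquad\mathcal H=\{x:x_1\ge r(y-\delta)\}.$$
The assumption on $V$ gives
$$\pi(U)=N^{-y^2/\kappa+o(1)},\qquad\pi(U\pm r\delta e_2)=N^{-y^2/\kappa-\delta^2+o(1)},$$
while both $\pi(U-r\delta e_1)$ and $\pi(\mathcal H)$ equal $N^{-(y-\delta)^2/\kappa+o(1)}$. By (1), $|\sqrt{\rho(E)}-\sqrt{\pi(E)}|\le N^{-\alpha/2}$ for every Borel set $E$. These five estimates therefore also hold for $\rho$.

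**Selecting a component.** Draw a label $J$ and a point $X$ from the mixture, conditionally on $X\in U$. For every $h\in\mathbb R^d$,
$$\mathbb E\,\frac{k_J(X+h)}{k_J(X)}=\frac{\rho(U+h)}{\rho(U)}.$$
By Markov's inequality and a union bound, there are a component $\mathcal N(m,\epsilon\mathrm I_d)$ and a point $x\in U$ such that
$$-\frac{h^\top(x-m)}\epsilon-\frac{\|h\|^2}{2\epsilon}\le\log\frac{4\rho(U+h)}{\rho(U)}\qquad\text{for all }h\in\{r\delta e_2,\,-r\delta e_2,\,-r\delta e_1\}.$$
Adding the first two inequalities gives $-2\delta^2L/\epsilon\le-2\delta^2L+o(L)$. Thus $\epsilon\le1+o(1)$.

In the third inequality, the right side is at most $r^2y\delta/\kappa$ for large $N$. So the first coordinates satisfy $x_1-m_1\le r\delta/2+r\epsilon y/\kappa$. Since $x_1\ge ry-1$, for large $N$ we get
$$r(y-\delta)-m_1\le r\epsilon y/\kappa.$$

**Its mass in the tail.** With $Z\sim\mathcal N(0,1)$, this component alone gives
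$$\rho(\mathcal H)\ge\frac1N\,\mathbb P\big(Z\ge r\sqrt\epsilon\,y/\kappa\big)\ge N^{-1-y^2/\kappa^2-o(1)}.$$
Hence $(y-\delta)^2/\kappa\le1+y^2/\kappa^2$. Letting $\delta\to0$ and then $y^2\to\kappa\alpha$ gives $\alpha\le1+\alpha/\kappa$. ∎

## B Proofs of the upper bounds

### B.1 Background on quadrature and polynomials

The first lemma is a variant of Kane (2015, Theorem 4), stated for a linear functional.

**Lemma B.1.** *Let $\Theta$ be compact and path-connected. Let $\mathcal V$ be a space of continuous real functions on $\Theta$, of dimension $p+1\ge2$, that contains the constants. Let $\Lambda$ be a linear functional on $\mathcal V$ with $\Lambda1=1$. Suppose that, for some $\omega>0$, every nonnegative $f\in\mathcal V$ satisfies $\Lambda f\ge\omega\max f$. Then for every $N>8p^2/\omega$, there are $N$ points of $\Theta$, not necessarily distinct, over which every $f\in\mathcal V$ has average $\Lambda f$.*

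*Proof.* Choose $\theta_0,\dots,\theta_p$ to maximize the absolute determinant of the evaluation matrix of a basis of $\mathcal V$. By Cramer's rule, the associated Lagrange basis $f_0,\dots,f_p$ satisfies $|f_i|\le1$. The map $\Phi=(f_1,\dots,f_p)$ has $\Phi(\theta_0)=0$ and $\Phi(\theta_i)=e_i$. Since $\sum_{i=0}^pf_i=1$, it suffices to write $N\Lambda\Phi$ as a sum of $N$ points of $\Phi(\Theta)$.

The functional
$$\Lambda'f=N\Lambda f-4p\sum_{i=1}^p\big(f(\theta_i)+f(\theta_0)\big)$$
is nonnegative on nonnegative functions, and $\Lambda'1=N-8p^2>0$. By separation and Carathéodory's theorem, $\Lambda'\Phi$ is a combination of at most $p+1$ points of $\Phi(\Theta)$, with nonnegative coefficients summing to $N-8p^2$. Round each coefficient up or down, preserving their sum. Then $N\Lambda\Phi$ is a sum of $N-8p^2$ points of $\Phi(\Theta)$ and a remainder $y\in[2p,6p]^p$.

Let $\varphi_i:[0,1]\to\Phi(\Theta)$ be a path from $0$ to $e_i$. On $[0,8p]^p$ define
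$$\Psi(x)=\sum_{i=1}^p\big(\lfloor x_i\rfloor e_i+\varphi_i(x_i-\lfloor x_i\rfloor)\big).$$
This map is continuous and satisfies $\|\Psi(x)-x\|_\infty\le2p$. Each of its values is a sum of $8p^2$ points of $\Phi(\Theta)$, after adding or removing zeros. The map $x\mapsto y+x-\Psi(x)$ sends the cube to itself, so Brouwer's theorem gives an $x$ with $\Psi(x)=y$. ∎

**Polynomial inequalities.** Let $P$ be a real polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$. We use four classical bounds, due to A. Markov, V. Markov and Chebyshev (see Natanson, 1964):

- (P1) $|P'|\le n^2$ on $[-1,1]$.
- (P2) The coefficient of $x^k$ has modulus at most $n^k/k!$.
- (P3) The coefficient of $x^n$ has modulus at most $2^n$.
- (P4) $|P(x)|\le\cosh(n\operatorname{arcosh}|x|)\le e^{n\sqrt{2(|x|-1)}}$ for real $|x|\ge1$.

**Lemma B.2.** *Fix $d$, $C_0\ge0$ and $C_1>0$. As $r\to\infty$, uniformly over polynomials $f$ of degree at most $C_1r^2$ that are nonnegative on $B_r$,*
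$$\int_{B_{r-C_0}}f(x)\,dx\ge e^{-o(r^2)}\max_{B_r}f.$$

*Proof.* Let $n=\lceil C_1r^2\rceil$, and let $x_0$ maximize $f$ on $B'=B_{r-C_0}$. Applying (P4) along diameters gives $\max_{B_r}f\le e^{O(r^{3/2})}f(x_0)$. Applying (P1) along segments from $x_0$ gives $f\ge f(x_0)/2$ on $x_0+(B'-x_0)/(4n^2)$. This subset of $B'$ has volume $(4n^2)^{-d}\operatorname{vol}(B')$. ∎

**Hermite norms.** Let $(h_k)_{k\in\mathbb N^d}$ be the orthonormal Hermite basis of $L^2(\gamma)$. For a signed measure $\psi$ and $q\ge1$, set
$$\|\psi\|_{(q)}^2=\sum_kq^{|k|}\Big(\int h_k\,d\psi\Big)^2.$$
If $\pi\ge c\gamma$, then (1) and Parseval's identity give
$$\mathrm{KL}(\rho|\pi)\le c^{-1}\|\rho-\pi\|_{(1)}^2.\tag{9}$$
If all moments of $\psi$ of degree at most $n$ vanish, then
$$\|\psi\|^2_{(1)}\le q^{-n}\|\psi\|^2_{(q)}.\tag{10}$$
In one dimension, $\int h_k\,d\mathcal N(m,1-t)=t^{k/2}h_k(m/\sqrt t)$, extended by continuity at $t=0$. For $T=\mathrm{diag}(t_i)$ with $0\le qt_i<1$, Mehler's formula therefore gives
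$$\|\mathcal N(m,\mathrm I_d-T)\|_{(q)}^2=\prod_{i=1}^d(1-q^2t_i^2)^{-1/2}\exp\Big(\frac{qm_i^2}{1+qt_i}\Big).\tag{11}$$
Norms of mixtures are bounded from (11) by Minkowski's inequality.

### B.2 Proof of Theorem 5.1

Rescale so that $\epsilon_0-\sigma^2=1$, and write $\eta=\sigma^2\le1/9999$. Let $M\sim\mu$, let $W$ be an independent standard Brownian motion, and set $X_t=M+W_{\eta+t}$. Then $X_1\sim\pi$. The variable $Y=\|X_0\|/\sqrt\eta$ satisfies $Y^2\le2\|M\|^2/\eta+2\|W_\eta\|^2/\eta$, so
$$\mathbb Ee^{Y^2/5}<\infty.\tag{12}$$
Fix $\delta\in(0,1)$ and define
$$R^2=(2-\delta)L,\qquad n=\Big\lfloor\frac{R^2}{100\sqrt\eta}\Big\rfloor,\qquad\Omega_r=\big\{(m,t):0\le t\le\tfrac14,\ \|m\|\le r\sqrt{\eta+t}\big\}.$$
For a polynomial $g$ of degree at most $n$, let
$$u(m,t)=\int g\,d\mathcal N(m,(1-t)\mathrm I_d)=\sum_j\frac{(1-t)^j}{2^jj!}\Delta^jg(m).$$
Steps 1 to 3 prove that, uniformly in $g$,
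$$u\ge0\text{ on }\Omega_R\quad\Longrightarrow\quad\int g\,d\pi\ge e^{-R^2/2-o(R^2)}\max_{\Omega_R}u.\tag{13}$$
Assume that $u\ge0$ on $\Omega_R$, and write $U_r=\max_{\Omega_r}u$. We split
$$\int g\,d\pi=\mathbb Eu(X_0,0)=I+I',\qquad I=\mathbb E[u(X_0,0);\,Y<R],\quad I'=\mathbb E[u(X_0,0);\,Y\ge R].$$

**Step 1: paths that start inside the paraboloid.** The process $u(X_t,t)$ is a martingale, since it is the conditional expectation of $g(X_1)$ given the past. Let $\tau$ be the first $t\ge0$ with $\|X_t\|\ge R\sqrt{\eta+t}$. For $0\le t\le1/4$, optional stopping and the sign of $u$ give
$$I=\mathbb E[u(X_{t\wedge\tau},t\wedge\tau);\,Y<R]\ge\mathbb E[u(X_t,t);\,\tau>t].$$
Put $h=\eta+t$. The bridge $\beta_s=W_s-(s/h)W_h$, $0\le s\le h$, is independent of $W_h$. Choose $C_0$, independent of $t$ and $R$, such that the event
$$E=\Big\{\|M\|+\sup_{s\le h}\|\beta_s\|<C_0\sqrt\eta\Big\}$$
has probability at least $1/2$. This is possible because $\sup_{s\le h}\|\beta_s\|\le2\sup_{s\le1}\|W_s\|$.

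Let $r\in\{R/3,R\}$. On $E\cap\{\|X_t\|\le(r-C_0)\sqrt h\}$, we have for $\eta\le s\le h$
$$\|X_{s-\eta}\|=\Big\|\frac shX_t+\Big(1-\frac sh\Big)M+\beta_s\Big\|<(r-C_0)\sqrt s+C_0\sqrt\eta\le R\sqrt s,$$
so $\tau>t$. Given $(M,\beta)$ in $E$, the vector $X_t/\sqrt h$ is Gaussian with identity covariance and mean of norm at most $C_0$. Its density on $B_{r-C_0}$ is thus at least $ce^{-r^2/2}$. Consequently
$$I\ge\frac c2\,e^{-r^2/2}\int_{B_{r-C_0}}u(\sqrt h\,v,t)\,dv.$$
Applying Lemma B.2 and maximizing over $t$, we obtain
$$I\ge e^{-R^2/18-o(R^2)}U_{R/3}\qquad\text{and}\qquad I\ge e^{-R^2/2-o(R^2)}U_R.\tag{14}$$

**Step 2: growth of $u$ at time zero.** Write $u=\sum_{k\le n}u_k$, where $u_k$ collects the monomials $m^at^j$ with $|a|+2j=k$. Let $r=R/3$. For $\|v\|\le r$ and $|\lambda|\le1/2$, the point $(\lambda v,\lambda^2)$ belongs to $\Omega_r$, and
$$u(\lambda v,\lambda^2)=\sum_k\lambda^ku_k(v,1).$$
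Applying (P2) in the variable $2\lambda$ gives
$$|u_k(v,1)|\le U_r\frac{(2n)^k}{k!}\qquad(\|v\|\le r).$$
The polynomial $u_k(\cdot,1)$ has degree at most $k$, and its homogeneous part of degree $k$ is $u_k(\cdot,0)$. Applying (P3) along diameters of $B_r$ gives
$$|u_k(m,0)|\le U_r\frac{(2n)^k}{k!}\Big(\frac{2\|m\|}r\Big)^k\qquad(m\in\mathbb R^d).$$
Summing over $k$ yields $|u(m,0)|\le U_{R/3}\,e^{12n\|m\|/R}$.

**Step 3: paths that start outside.** On $\{Y\ge R\}$,
$$12n\|X_0\|/R\le0.12\,RY\le Y^2/5-0.08R^2.$$
Step 2 and (12) thus give $|I'|\le Ce^{-0.08R^2}U_{R/3}$. Since $0.08>1/18$, the first bound in (14) implies $|I'|\le I/2$ for large $R$. The second bound in (14) then proves (13).

**Step 4: the uniform mixture.** The polynomial $g=u(\cdot,1)$ is determined by the restriction of $u$ to $\Omega_R$. Hence $\Lambda u=\int g\,d\pi$ is a well-defined functional on the space of these restrictions. This space has dimension at most $(n+1)^d=N^{o(1)}$. By (13), Lemma B.1 applies for large $N$, with $\omega=N^{-1+\delta/2-o(1)}$. It provides points $(m_j,t_j)\in\Omega_R$ such that
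$$\rho=\frac1N\sum_{j=1}^N\mathcal N(m_j,(1-t_j)\mathrm I_d)$$
has the same moments as $\pi$ up to degree $n$. Its variances are at most $1=\epsilon_0-\sigma^2$.

On $\Omega_R$ we have $3\|m\|^2/(1+3t)\le R^2$, so (11) gives $\|\rho\|_{(3)}^2\le Ce^{R^2}$. Since $\pi=\mathbb E\,\mathcal N(X_0,\mathrm I_d)$, (11) and (12) give $\|\pi\|_{(3)}\le\mathbb Ee^{3\eta Y^2/2}<\infty$. Moreover $\pi\ge c\gamma$, because $\mu$ gives positive mass to some ball and $\epsilon_0>1$. By (9) and (10),
$$\mathrm{KL}(\rho|\pi)\le C\,3^{-n}e^{R^2}.$$
Letting $\delta\to0$ gives $\underline\alpha(\pi)\ge\frac{\log3}{50\sqrt\eta}-2$. The theorem follows because $\log3>\sqrt{1+\eta}=\sqrt{\epsilon_0}$. ∎

### B.3 Proof of Proposition 5.3

We may assume that $\nu$ is centered and $\Sigma$ is diagonal. Fix $0<\epsilon<\lambda_{\min}$, and let $T=\mathrm I_d-\epsilon\Sigma^{-1}$, whose largest entry is $t=1-\epsilon/\lambda_{\max}$. Apply the change of variables $x\mapsto\Sigma^{-1/2}x$, which preserves KL. Isotropic components of variance $\epsilon$ become
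$$P_v=\mathcal N(T^{1/2}v,\mathrm I_d-T),\qquad v\in\mathbb R^d.$$
The target becomes $\pi=\int P_v\,d\mu(v)$, where $\mu$ is the convolution of $\gamma$ with a compactly supported law. Thus $\mu$ has density $\exp(-\|v\|^2/2+O(1+\|v\|))$. Since $\nu$ is centered, Jensen's inequality gives $\pi\ge c\gamma$. By (11),
$$\|P_v\|_{(q)}^2\le C_q\exp\Big(\frac{qt\|v\|^2}{1+qt}\Big)\qquad(qt<1).\tag{15}$$
As $t/(1+t)<1/2$, this also shows that $C_\pi^2\le c^{-1}\int\|P_v\|_{(1)}^2d\mu<\infty$, as stated in Section 2.2.

**Truncation.** Fix $\delta\in(0,1)$ and let $R^2=(2-\delta)L$. Let $\mu_R$ be $\mu$ conditioned on $B_R$, and let $\pi_R=\int P_v\,d\mu_R$. Then
$$\pi-\pi_R=\int_{B_R^c}P_v\,d\mu-\mu(B_R^c)\,\pi_R.$$
By (15) with $q=1$, the norm $\|\pi_R\|_{(1)}$ stays bounded, and
$$\|\pi-\pi_R\|^2_{(1)}\le e^{-R^2/(1+t)+o(R^2)}.$$

**Uniform weights.** Take $q=t^{-1/2}$ and $n=\lceil2R^2/\log q\rceil$. By Lemma B.2, every polynomial $f$ of degree at most $n$ that is nonnegative on $B_R$ satisfies $\int f\,d\mu_R\ge e^{-R^2/2-o(R^2)}\max_{B_R}f$. For large $N$, Lemma B.1 therefore gives $v_1,\dots,v_N\in B_R$ whose empirical moments match those of $\mu_R$ up to degree $n$.

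The mixture $\rho=\frac1N\sum_jP_{v_j}$ then matches the moments of $\pi_R$ up to the same degree. By (10) and (15),
$$\|\rho-\pi_R\|_{(1)}^2\le Cq^{-n}e^{R^2/2}\le Ce^{-3R^2/2}.$$
Now (9) gives $\underline\alpha(\pi)\ge(2-\delta)/(1+t)$. Let $\delta\to0$ and $\epsilon\to\lambda_{\min}$, so that $t\to1-1/\kappa$. ∎

## C Proof of Theorem 3.1

The two upper bounds on $\overline\alpha$ are Theorem 4.3 and Corollary 4.2. The first lower bound on $\underline\alpha$ is Proposition 5.3.

The second lower bound only needs a proof when $\sqrt{\kappa-1}<1/100$, since it is otherwise nonpositive. Write $\pi=\mu\star\mathcal N(0,\lambda_{\min}\mathrm I_d)$ with $\mu=\nu\star\mathcal N(0,\Sigma-\lambda_{\min}\mathrm I_d)$. The integrability condition of Theorem 5.1 holds for every $\sigma^2>(\kappa-1)\lambda_{\min}$. Letting $\sigma^2$ decrease to this value gives the bound.

It remains to compare these bounds with $(\kappa^2-1)^{-1/2}$.

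- If $\kappa\ge2$, then $\overline\alpha-1\le1/(\kappa-1)\le\sqrt3/\sqrt{\kappa^2-1}$.
- If $\kappa\le2$, then $\overline\alpha\le55\sqrt{\kappa/(\kappa-1)}\le135/\sqrt{\kappa^2-1}$.
- If $\sqrt{\kappa-1}\le1/300$, then $\underline\alpha-1\ge1/(100\sqrt{\kappa-1})\ge1/(100\sqrt{\kappa^2-1})$.
- If $\sqrt{\kappa-1}\ge1/300$, then $(\underline\alpha-1)\sqrt{\kappa^2-1}\ge\frac{\sqrt{\kappa^2-1}}{2\kappa-1}\ge\frac12\sqrt{1-1/\kappa}\ge\frac1{601}$.

The bounds on $D_N$ therefore hold for all large $N$, with $c=1/602$ and $C=136$. ∎
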